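# On the Local Minima of Observer-based Linear Quadratic Control: Shared Real Poles and Complex Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic Gaussian (LQG) cost has no spurious local minima over unstructured full-order controllers. This paper determines what happens when only the feedback gain $K$ and the observer gain $L$ are optimized. We treat discrete-time LQG control and observer-based dynamic linear quadratic regulation with zero initial estimate, for controllable and observable plants with nondegenerate excitation. We prove that every spurious local minimizer is a minimal controller for which $A-BK$ and $A-LC$ share a real eigenvalue, and that the closed loop is defective at such an eigenvalue. If the gains may be complex, every local minimizer is global. With real gains, every plant of order $n\ge3$ with a cyclic state matrix has exponentially many spurious local minimizers on an open set of weights. For symmetric, stable, nonsingular single-input single-output plants in a low-gain limit, gradient flow from small Gaussian gains finds the optimum with probability tending to $2^{-n}$ for real gains and to one for complex gains.

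## I. Introduction

Policy gradient methods are well understood for the state-feedback linear quadratic regulator (LQR), whose cost is gradient dominated [1]. When only an output is measured, the controller needs an internal state, and the landscape depends on how the controller is parameterized.

One option is to optimize all matrices of a full-order controller. For the LQG cost, minimal stationary points are then globally optimal [2]. For dynamic output-feedback LQR, the observable stationary point is unique [3]. Non-minimal controllers can be high-order saddles [4], but Zheng and Tang [5] recently proved, in continuous time, that every local minimum of the full-order LQG cost is global.

The other option keeps the observer structure and optimizes only $(K,L)$. This removes the similarity symmetry and gives a connected domain that still contains the LQG optimum. Mohammadi et al. [6] showed by examples that stationary points are nevertheless not unique, so gradient dominance fails. Duan et al. [7] studied the transient version, **observer-based dynamic LQR** (`OD-LQR`). They described its stationary points by coupled Sylvester equations and, in a revised version, exhibited a suboptimal saddle. These results leave open which pairs can trap a local method, how many traps there can be, and how to remove them.

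This work answers these questions for LQG and for `OD-LQR` with zero initial estimate. Under Assumptions 1 and 2 below, the main results are as follows.

1. Every spurious local minimizer is a minimal controller with a defective real closed-loop pole shared by $A-BK$ and $A-LC$. With complex gains there are no spurious local minimizers. Both statements hold for any number of inputs and outputs, without genericity assumptions [Theorem 1].
2. Every plant of order $n\ge3$ with cyclic $A$ has at least $3^{n-O(\log n)}$ real spurious local minimizers on an open set of weights. For a single output, this also holds for the positive definite initial correlations of [7] [Theorem 2]. The cost ratio of a spurious minimizer can be arbitrarily large already for $n=1$ [Proposition 3].
3. For single-input single-output low-gain families with real stable modes, randomly initialized gradient flow succeeds with limiting probability exactly $2^{-n}$ for real gains, and one for complex gains [Theorem 3].

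Thus the observer structure creates local minima, and it creates them only among minimal controllers, where the unstructured cost has no suboptimal stationary point. To our knowledge, no such characterization was previously available.

Several earlier ideas enter the analysis. Observer-based realizations of a controller correspond to partitions of its closed-loop poles [8]. Invariant subspaces behave differently under real and complex perturbations [9]. Repeated factors also cause spurious critical points in linear convolutional networks [10], which is the closest analogue of our single-input single-output constructions. Proposition 1 is the observer-based counterpart of [5, Theorem 3.1] and, like it, uses a frequency-domain residual [11].

Section II formulates the problem and Section III characterizes local minimizers. Section IV counts spurious minimizers and analyzes gradient flow. Section V gives an example, and Section VI concludes.

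**Notations.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $X^{\mathsf H}$ is the conjugate transpose. Gradients and Hessians are taken in real and imaginary parts. For $q=\sum_{k\ge1}q_kz^{-k}$, let $\|q\|^2=\sum_k\|q_k\|_F^2$. A matrix is *cyclic* if each eigenvalue has one Jordan block. An eigenvalue is *defective* if it has a Jordan block of size at least two.

## II. Problem Statement

### A. Linear Quadratic Control

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{d\times n}$. The noises are real, centered, white and mutually independent, with covariances $W$ and $V$. The cost $J$ of a stabilizing controller is the steady-state value of $\mathbb E[x_t^{\mathsf H}Qx_t+u_t^{\mathsf H}Ru_t]$. We call the real symmetric matrices $(Q,R,W,V)$ the *weights*.

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, and $C$ has full row rank.

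**Assumption 2.** $Q\succeq0$, $(Q^{1/2},A)$ is observable, $R\succ0$, $W\succ0$ and $V\succeq0$.

The *standard pair* $(K^\star,L^\star)$ is given by the Riccati equations
$$\begin{aligned}
P^\star&=Q+A^{\mathsf T}P^\star A-K^{\star\mathsf T}R^\star K^\star, & K^\star&=(R^\star)^{-1}B^{\mathsf T}P^\star A,\\
\Omega^\star&=W+A\Omega^\star A^{\mathsf T}-L^\star V^\star L^{\star\mathsf T}, & L^\star&=A\Omega^\star C^{\mathsf T}(V^\star)^{-1},
\end{aligned}\tag{2}$$
where $R^\star=R+B^{\mathsf T}P^\star B$ and $V^\star=V+C\Omega^\star C^{\mathsf T}$. Under these assumptions, each equation has a unique stabilizing Hermitian solution, which is real and positive definite (see [3, Proposition 3] for $V=0$).

### B. Observer-based Controller

For $\theta=(K,L)\in\mathbb F^{m\times n}\times\mathbb F^{n\times d}$, the controller is
$$\xi_{t+1}=(A-BK-LC)\xi_t+Ly_t,\qquad u_t=-K\xi_t.\tag{3}$$
Write $A_K=A-BK$ and $A_L=A-LC$, with resolvents $\mathcal R_K=(zI-A_K)^{-1}$ and $\mathcal R_L=(zI-A_L)^{-1}$. In the coordinates $(x,x-\xi)$, the closed-loop matrix is
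$$\hat{\mathcal A}=\begin{bmatrix}A_K&BK\\0&A_L\end{bmatrix}.\tag{4}$$
The pair is *stabilizing* if $A_K$ and $A_L$ are Schur stable. It is *minimal* if (3) is a minimal realization, that is, if $(A_K,L)$ is controllable and $(K,A_L)$ is observable.

**Remark 1.** Complex gains can be implemented on a real plant. The plant receives $\operatorname{Re}u_t$, and a noise-free simulation of the model receives $\operatorname{Im}u_t$ and returns $\operatorname{Im}y_t$. This uses $3n$ real controller states and only the model already required by (3). Then $J$ is the physical cost plus the nonnegative cost of the simulation.

### C. Cost Function

Let $S_{K,L}$ solve
$$S=\operatorname{diag}(Q,0)+[K,\,-K]^{\mathsf H}R\,[K,\,-K]+\hat{\mathcal A}^{\mathsf H}S\hat{\mathcal A}.$$
The `OD-LQR` cost of [7] is the accumulated noise-free cost $J_Y=\operatorname{Tr}(S_{K,L}Y)$, where $Y$ is the correlation matrix of $(x_0,x_0-\xi_0)$. Our cost is
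$$J(K,L)=\operatorname{Tr}\left(S_{K,L}\begin{bmatrix}W&W\\W&W+LVL^{\mathsf H}\end{bmatrix}\right).\tag{5}$$
For $V=0$, this is exactly the `OD-LQR` cost with $\xi_0=0$ and $\mathbb E[x_0x_0^{\mathsf T}]=W$.

**Problem 1.** Minimize $J(K,L)$ over the stabilizing pairs with entries in $\mathbb F$.

The cost is real analytic on this domain. A local minimizer is *spurious* if it is not global. A stationary point is *second-order* if its Hessian is positive semidefinite.

### D. The Excess Cost

Lemmas 1–3 are forms of the classical Youla parameterization. They require only positive semidefinite weights for which (2) has positive semidefinite stabilizing solutions with $R^\star\succ0$ and $V^\star\succ0$.

Run the standard observer $\hat x_{t+1}=A\hat x_t+Bu_t+L^\star r_t^\star$, with $r^\star=y-C\hat x$, alongside a stabilizing strictly proper controller. Let $q$ be the transfer function from $r^\star$ to $u+K^\star\hat x$. It is stable and strictly proper.

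**Lemma 1.** With $J^\star=J(K^\star,L^\star)$, every such controller, real or complex, has cost
$$J=J^\star+\|(R^\star)^{1/2}q\,(V^\star)^{1/2}\|^2.\tag{6}$$
It is optimal if and only if it has the transfer function of the standard controller.

*Proof.* Completing the square gives
$$J=\operatorname{Tr}(P^\star W)+\mathbb E\,|(R^\star)^{1/2}(u+K^\star x)|^2.$$
The error $x-\hat x$ does not depend on the controller. By (2), $r^\star$ is white with covariance $V^\star$, and $x_t-\hat x_t$ is uncorrelated with $r^\star_s$ for $s<t$. Writing $u+K^\star x=qr^\star+K^\star(x-\hat x)$ proves (6). The transfer function from $r^\star$ to $y$ is invertible, so $q$ determines the controller transfer function. ∎

**Lemma 2.** Let $(K,L)$ and $(K',L')=(K+\delta K,L+\delta L)$ be stabilizing. Then $q_{K',L'}=q_{K,L}+\mathcal M\tilde q\,\mathcal N$, where
$$\tilde q=-K\mathcal R_{L'}\delta L-\delta K\,\mathcal R_{K'}L-\delta K\,\mathcal R_{K'}(zI-A)\mathcal R_{L'}\delta L.\tag{7}$$
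The factors $\mathcal M=I+(K^\star-K)\mathcal R_KB$ and $\mathcal N=I-C\mathcal R_L(L-L^\star)$ are stable and have stable inverses.

*Proof.* Apply the controller $(K',L')$, with state $\xi'$. In parallel, run an observer with gain $L$, state $\xi$ and innovation $r=y-C\xi$. Subtracting their equations gives
$$\xi'-\xi=\mathcal R_{L'}\delta L\,r,\qquad \xi'=\mathcal R_{K'}\big[Lr+(zI-A)(\xi'-\xi)\big].$$
Hence $u+K\xi=\tilde qr$ and $\xi=\mathcal R_K(L+B\tilde q)r$. Likewise $\xi-\hat x=\mathcal R_L(L-L^\star)r^\star$, so $r=\mathcal Nr^\star$. Substitution into
$$u+K^\star\hat x=\tilde qr+(K^\star-K)\xi-K^\star(\xi-\hat x)$$
proves the formula. The inverses of $\mathcal M$ and $\mathcal N$ have state matrices $A_{K^\star}$ and $A_{L^\star}$. ∎

For $m=d=1$, define
$$a=\det(zI-A),\qquad b=C\operatorname{adj}(zI-A)B,$$
$$\pi=\det(zI-A+BK+LC),\qquad \nu=K\operatorname{adj}(zI-A)L.$$
The controller (3) is then $u=-(\nu/\pi)y$. Let $p_K$ and $p_L$ be the characteristic polynomials of $A_K$ and $A_L$. The maps $K\mapsto p_K$ and $L\mapsto p_L$ are affine bijections onto the monic polynomials of degree $n$. Since $a$ and $b$ are coprime, the closed-loop polynomial
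$$p=a\pi+b\nu=p_Kp_L\tag{8}$$
determines $(\pi,\nu)$.

**Lemma 3.** For $m=d=1$, any stabilizing strictly proper controller $u=-(\nu/\pi)y$ has
$$q=\frac{\nu^\star\pi-\pi^\star\nu}{a\pi+b\nu}.\tag{9}$$

*Proof.* Eliminating $\hat x=\mathcal R_{L^\star}(Bu+L^\star y)$ gives $p_{L^\star}r^\star=ay-bu$ and $p_{L^\star}(u+K^\star\hat x)=\pi^\star u+\nu^\star y$. Substitute the controller and divide. ∎

We also use the following known results. Lemma 4 is essentially [2, Theorem 6] and [3, Theorem 2], with an argument going back to [12]. The Appendix proves it for complex controllers and singular $V$.

**Lemma 4.** Under Assumptions 1 and 2, a minimal stabilizing controller of order $n$ that is stationary among all strictly proper controllers of order $n$ over $\mathbb F$ has cost $J^\star$.

**Lemma 5** (Gradient Flow [13], [14]). For a real analytic cost, a gradient-flow trajectory that stays in a compact subset of the domain converges to a stationary point. The initial points whose trajectories converge to a stationary point that is not second-order form a null set.

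## III. Stationary Points and Local Minimizers

Assumptions 1 and 2 hold throughout this section. We first treat non-minimal pairs. We then study the part of the gradient that the observer structure hides.

### A. Non-minimal Controllers

The next result does not follow from [5], because a local minimizer in $(K,L)$ need not be one among unstructured controllers.

**Proposition 1.** Over either field, a non-minimal local minimizer of Problem 1 is global.

*Proof.* Define the bounded complex-linear functional
$$\ell(\tilde q)=\langle q_{K,L},\,\mathcal M\tilde q\,\mathcal N\rangle,$$
using the weighted inner product of (6). It suffices to show that $\ell=0$, since $\tilde q=\mathcal M^{-1}q_{K,L}\mathcal N^{-1}$ then gives $q_{K,L}=0$.

Suppose $(A_K,L)$ is uncontrollable. Take a nonzero row vector $\omega$ over $\mathbb F$ with $\omega\mathcal R_KL=0$. Since $(A_K,B)$ is controllable, the function $\varphi=\omega\mathcal R_KB\beta$ is nonzero for all $\beta\in\mathbb R^m$ outside a proper subspace. Fix such a $\beta$ and put $K_t=K+t\beta\omega$. Then
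$$\omega\mathcal R_{K_t}=\frac{\omega\mathcal R_K}{1+t\varphi},\qquad \det(zI-A_{K_t})=(1+t\varphi)\det(zI-A_K).\tag{10}$$
In particular $\omega\mathcal R_{K_t}L=0$, so $J(K_t,L)=J(K,L)$ by (7). Thus $(K_t,L)$ is also a local minimizer for all small real $t$.

Differentiate (7) in $\delta L$ with $K'=K_t$, and use $zI-A=(zI-A_L)-LC$. Stationarity gives
$$\operatorname{Re}\ell\big(K\mathcal R_L\delta L+t\beta\omega\mathcal R_{K_t}\delta L\big)=0 .$$
Subtracting the case $t=0$ yields
$$\ell(\beta\omega\mathcal R_{K_t}Z)=0\quad\text{for all }Z\in\mathbb C^{n\times d}\text{ and all small }t\ne0.\tag{11}$$
Here we test both $\delta L$ and $i\,\delta L$ if $\mathbb F=\mathbb C$. If $\mathbb F=\mathbb R$, then $\ell$ is real on real functions, and we extend by linearity.

Let $A_{K_t}\zeta=\lambda\zeta$, where $\zeta\neq0$ and $\lambda$ is not an eigenvalue of $A_K$. Then $\omega\zeta\ne0$, and $Z=\zeta\gamma^{\mathsf T}$ in (11) gives
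$$\sum_{k\ge1}\lambda^{k-1}\ell(\beta\gamma^{\mathsf T}z^{-k})=0\qquad(\gamma\in\mathbb R^d).$$
The monic polynomials in (10) are distinct for distinct $t$. Their roots therefore form an infinite set, which lies in a compact subset of the unit disk when $t$ is small. By the identity theorem, every coefficient of the series vanishes. The admissible vectors $\beta$ span $\mathbb R^m$, so $\ell=0$.

If $(K,A_L)$ is unobservable, take $\zeta\ne0$ with $K\mathcal R_L\zeta=0$ and put $L_t=L+t\zeta\gamma^{\mathsf T}$. Formula (7) is symmetric under transposition, so the same argument applies using observability of $(C,A)$. ∎

### B. A Sylvester Equation for the Hidden Gradient

Let $\tilde J(K,L,\Delta)$ be the cost when $\Delta$ is added to the state matrix of (3). The triples $(K,L,\Delta)$ parameterize all strictly proper controllers of order $n$. Write the differential of $\tilde J$ in $\Delta$ at $(K,L,0)$ as $\operatorname{Re}\operatorname{Tr}(N\Delta)$, with $N\in\mathbb F^{n\times n}$. A stationary pair is stationary among all these controllers exactly when $N=0$.

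**Definition 1.** A real pair is *resonant* if $A_K$ and $A_L$ have a common real eigenvalue that is defective for $\hat{\mathcal A}$.

**Proposition 2.** Every stationary point of Problem 1 satisfies
$$A_KN=NA_L.\tag{12}$$
At a second-order stationary point, $N=0$ if $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and the pair is not resonant.

*Proof.* Let $T=I+X$ with $X$ small. Multiplying the state of the controller with gains $(KT,T^{-1}L)$ by $T$ gives the exact identity
$$J(KT,T^{-1}L)=\tilde J\big(K,L,\,(XA_K-A_LX-XBKX)T^{-1}\big).\tag{13}$$
At a stationary pair, differentiation in $X$ gives $\operatorname{Re}\operatorname{Tr}[N(XA_K-A_LX)]=0$ for all $X$. This is (12).

*Step 1: second-order conditions.* Call $X\in\mathbb F^{n\times n}$ an *intertwiner* if $XA_K=A_LX$, and set
$$\psi(X)=-\operatorname{Re}\operatorname{Tr}(XNXBK).$$
Apply (13) at $(K+\tau\delta K,L+\tau\delta L)$ with $T=I+sX$, where $X$ is an intertwiner and $s,\tau$ are real. The quadratic part of its expansion is
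$$c\,\tau^2+s\tau\operatorname{Re}\operatorname{Tr}\big[N(\delta L\,CX-XB\,\delta K)\big]+s^2\psi(X)$$
for some constant $c$. At a second-order stationary point this form is nonnegative. Hence $\psi(X)\ge0$, and $\psi(X)=0$ forces $CXN=0$ and $NXB=0$.

By (12), $XN$ commutes with $A_L$ and $NX$ commutes with $A_K$. So in the latter case $CA_L^kXN=0$ and $NXA_K^kB=0$ for all $k$. Assumption 1 now gives
$$\psi(X)=0\quad\Longrightarrow\quad XN=NX=0.\tag{14}$$

*Step 2: an intertwiner that detects $N$.* Suppose $N\ne0$. Split $\mathbb C^n$ into Jordan blocks $U_i$ of $A_L$, and also into Jordan blocks $U'_j$ of $A_K$. For real pairs, use real chains at real eigenvalues. Some block $N_{ji}:U_i\to U'_j$ is nonzero, and by (12) these two Jordan blocks have the same eigenvalue $\lambda$.

A Jordan block is both a restriction and a quotient of any block at least as large with the same eigenvalue. There is therefore an intertwining map $Z:U_j'\to U_i$ that is injective or surjective. Extend it by zero on the other blocks. In the first case $ZN_{ji}\ne0$, and in the second $N_{ji}Z\ne0$. Thus
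$$ZA_K=A_LZ,\qquad (ZN,NZ)\ne(0,0).\tag{15}$$

*Step 3: contradiction.* If $\mathbb F=\mathbb C$, both $\psi(Z)$ and $\psi(iZ)=-\psi(Z)$ are nonnegative. Hence $\psi(Z)=0$, which contradicts (14) and (15).

Let $\mathbb F=\mathbb R$ and $\lambda\notin\mathbb R$. For $|\omega|=1$, the matrix $X=\omega Z+\overline{\omega Z}$ is a real intertwiner. The range of $N\bar Z$ lies in the generalized $\bar\lambda$-eigenspace of $A_K$, so $ZN\bar Z=0$. Consequently,
$$\psi(X)=-2\operatorname{Re}\big[\omega^2\operatorname{Tr}(ZNZBK)\big],$$
which vanishes for some $\omega$. Then $XN=NX=0$ by (14). In each product, the two summands have ranges in generalized eigenspaces for $\lambda$ and $\bar\lambda$, respectively. Hence $ZN=NZ=0$, contradicting (15).

Finally, let $\mathbb F=\mathbb R$ and $\lambda\in\mathbb R$. If the pair is not resonant, $\lambda$ is semisimple for $\hat{\mathcal A}$, and hence for $A_K$ and $A_L$. We may take $Z=\zeta\omega$ real, with $A_L\zeta=\lambda\zeta$ and $\omega A_K=\lambda\omega$. By semisimplicity, $\zeta$ lifts to an eigenvector $(x,\zeta)$ of (4). Multiplying $(A_K-\lambda I)x+BK\zeta=0$ by $\omega$ gives $\omega BK\zeta=0$. Therefore
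$$\psi(Z)=-(\omega N\zeta)(\omega BK\zeta)=0,$$
which again contradicts (14) and (15). ∎

### C. Structure of the Local Minimizers

**Theorem 1.** Let Assumptions 1 and 2 hold.

- a) For real gains, every spurious local minimizer of Problem 1 is minimal and resonant.
- b) For complex gains, every local minimizer is global and has the real transfer function of the standard controller.

*Proof.* Non-minimal local minimizers are global by Proposition 1. A minimal local minimizer has $N=0$ by Proposition 2, unless $\mathbb F=\mathbb R$ and the pair is resonant. When $N=0$, it is global by Lemma 4. The last assertion follows from Lemma 1. ∎

Part a) gives a certificate that does not involve the weights: a local minimizer is global whenever $A-BK$ and $A-LC$ share no real eigenvalue. For complex gains, Proposition 2 also yields a convergence guarantee.

**Corollary 1.** Let $m=d=1$ and $\mathbb F=\mathbb C$. Let $J_{\rm red}\in[J^\star,\infty]$ be the infimum of the cost over stabilizing strictly proper complex controllers of order less than $n$. Gradient flow converges to a global minimizer from almost every pair with $J<J_{\rm red}$.

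*Proof.* Fix $c<J_{\rm red}$. The set $\{J\le c\}$ consists of minimal pairs. It is bounded, because $p_K$ and $p_L$ have their roots in the unit disk.

Consider a limit point of this set, and let the monic factor $h$ collect the roots of its polynomial $p$ on the unit circle. By Fatou's lemma, the function (9) is square integrable, and the right side of (6) is at most $c$. Hence $h$ divides $f=\nu^\star\pi-\pi^\star\nu$. The identities
$$p^\star\pi=\pi^\star p+bf,\qquad p^\star\nu=\nu^\star p-af$$
show that $h$ divides $\pi$ and $\nu$. Cancelling it gives a stabilizing controller of order $n-\deg h$ and cost at most $c$, so $h=1$.

The set is therefore compact. Apply Lemma 5, Proposition 2 and Lemma 4. ∎

## IV. Spurious Minimizers and Policy Gradient

A simple real eigenvalue of a real matrix stays real under small perturbations. A controller pole and an observer pole therefore cannot merge and leave the real axis, even when this would lower the cost. This section shows how often that obstruction produces local minima.

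### A. The Number of Spurious Minimizers

Let $\tau_n$ be the coefficient of $s^n$ in $(1+s+s^2)^n$. It is the largest coefficient, so $\tau_n\ge3^n/(2n+1)$.

**Theorem 2.** Let the plant satisfy Assumption 1, with $n\ge3$ and $A$ cyclic. There is a nonempty open set of positive definite weights on which Problem 1 over $\mathbb R$ has at least
$$\tau_n-3\cdot2^{n-2}$$
spurious local minimizers. If $d=1$, the same bound holds for $J_Y$ on a nonempty open set of positive definite $(Q,R,Y)$.

*Proof.* Since $A$ is cyclic, there are real unit vectors $\beta,\gamma$ such that $(A,B\beta,\gamma^{\mathsf T}C)$ is minimal. The polynomials $a,b,\pi,\nu$ below refer to this single-input single-output plant.

*Step 1: a minimal controller with double poles.* Put $\alpha_n=0$ and $p_0=\prod_{j=1}^n(z-\alpha_j)^2$. We claim that the solution of $a\pi+b\nu=p_0$ is coprime for generic $\alpha_1,\dots,\alpha_{n-1}$.

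By dimension, there is a nonzero linear functional $\mathcal L$ on polynomials of degree at most $2n-1$ that annihilates
$$\{a\tilde\pi+b\tilde\nu:\ \deg\tilde\pi\le n-1,\ \deg\tilde\nu\le n-2\}.$$
A common root of $\pi$ and $\nu$ is some $\alpha_j$, and it forces $\mathcal L(p_0/(z-\alpha_j))=0$.

Suppose this equation held identically in $\alpha_1,\dots,\alpha_{n-1}$. As these numbers vary, the span of $p_0/(z-\alpha_j)$ contains every multiple of $z^2$ of degree at most $2n-1$. Thus $\mathcal L(f)=c_0f(0)+c_1f'(0)$. Since $n\ge3$, the functional annihilates $za,zb,a,b$. As $a(0)$ and $b(0)$ are not both zero, this gives $c_1=c_0=0$, a contradiction.

Fix a generic choice of distinct $\alpha_j\in(-1,1)$.

*Step 2: weights that make it optimal.* Let $k=\lfloor(n-1)/2\rfloor$. For small $\epsilon\ge0$, put
$$f_1=\prod_{j=1}^{k}\big((z-\alpha_j)^2+\epsilon\big),\qquad f_2=\prod_{j=k+1}^{2k}\big((z-\alpha_j)^2+\epsilon\big).$$
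If $n$ is even, multiply each by $z-\alpha_{n-1}$. Both are then monic and stable of degree $n-1$. Define $h,g\in\mathbb R^n$ by
$$h^{\mathsf T}\operatorname{adj}(zI-A)B\beta=f_1,\qquad \gamma^{\mathsf T}C\operatorname{adj}(zI-A)g=f_2,$$
so that $h^{\mathsf T}B\beta=\gamma^{\mathsf T}Cg=1$. Choose the semidefinite weights
$$Q=hh^{\mathsf T},\quad R=I-\beta\beta^{\mathsf T},\quad W=gg^{\mathsf T},\quad V=I-\gamma\gamma^{\mathsf T}.$$
Substitution shows that (2) holds with $R^\star,V^\star\succ0$ and
$$P^\star=hh^{\mathsf T},\quad K^\star=\beta h^{\mathsf T}A,\quad \Omega^\star=gg^{\mathsf T},\quad L^\star=Ag\gamma^{\mathsf T}.$$
The characteristic polynomials of $A_{K^\star}$ and $A_{L^\star}$ are $zf_1$ and $zf_2$, so Lemma 1 applies. The standard controller has closed-loop polynomial $p_\epsilon=z^2f_1f_2$, and it is minimal by Step 1 and continuity.

By Lemma 1, every global minimizer is similar to this controller, so it has the form $(K^\star T,T^{-1}L^\star)$. In particular, it acts only through $\beta$ and $\gamma$. By (8), the global minimizers are in bijection with the factorizations of $p_\epsilon$ into two real monic polynomials of degree $n$.

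For $\epsilon=0$, they are the $\tau_n$ isolated points $\theta_e$ given by
$$p_K=\prod_j(z-\alpha_j)^{e_j},\qquad e\in\{0,1,2\}^n,\qquad \sum_je_j=n.$$

*Step 3: perturbation.* Keep those $e$ with $e_j=1$ for some $j\le2k$. This discards at most $2^{2k}3^{n-2k-1}\le3\cdot2^{n-2}$ patterns.

Around the retained points choose small disjoint closed balls $\mathcal B_e$. On $\mathcal B_e$, the matrix $A_K$ has a real eigenvalue near the corresponding $\alpha_j$. For $\epsilon>0$, the polynomial $p_\epsilon$ has no real root there. Thus, for a fixed small $\epsilon>0$,
$$J(\theta_e)<\min_{\partial\mathcal B_e}J,\qquad J(K^\star,L^\star)<\min_{\mathcal B_e}J.\tag{16}$$
The first inequality holds at $\epsilon=0$ and persists. The second holds because $\mathcal B_e$ contains no global minimizer. Together they place a spurious local minimizer in each ball.

With the balls and points held fixed, the finitely many inequalities (16) hold for all nearby weights. These include an open set of positive definite weights. If $d=1$, the constructed $V$ is zero, so $J$ is a cost $J_Y$ by (5). Then (16) also survives small perturbations of $(Q,R,Y)$. ∎

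For $d=1$, the last open set contains matrices $Y=\begin{bmatrix}W+\Xi&W\\W&W\end{bmatrix}$ with $W,\Xi\succ0$. These satisfy the vanishing cross-correlation condition under which [7] recovers the separation principle.

### B. Gradient Flow from Random Initialization

**Definition 2.** A *low-gain family* is a family of problems with $m=d=1$, indexed by small $\epsilon>0$ and satisfying Assumptions 1 and 2, with the following properties.

- $B$ and $C$ are fixed, $A=\operatorname{diag}(\alpha_j)$, and $(K^\star,L^\star)=\epsilon(k^\star,l^\star)$.
- The quantities $\alpha_j,k^\star,l^\star$ are analytic at $\epsilon=0$.
- At $\epsilon=0$, the $\alpha_j$ are distinct points of $(-1,1)$ and $k_j^\star B_jC_jl_j^\star>0$ for every $j$.

The implicit function theorem applied to (2) gives two examples.

*(i) LQG.* Take any minimal single-input single-output plant with $A$ symmetric, stable and nonsingular. Set $Q=W=\epsilon I$ and $R=V=1$. Diagonalize $A$ orthogonally, which preserves gradient flow and the Gaussian law below. At $\epsilon=0$, we have $k_j^\star=B_j\alpha_j/(1-\alpha_j^2)$ and $l_j^\star=C_j\alpha_j/(1-\alpha_j^2)$.

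*(ii) `OD-LQR`.* Take $V=0$, $R=1$, $B=C^{\mathsf T}=(1,\dots,1)^{\mathsf T}$ and $Q=W=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. Let $\alpha_1=\epsilon$, and let the other $\alpha_j\in(-1,1)$ be fixed, distinct and nonzero. At $\epsilon=0$, we have $2k_1^\star=l_1^\star=1$, and $2k_j^\star=l_j^\star=\alpha_j/(1-\alpha_j^2)$ for $j\ge2$.

**Theorem 3.** In a low-gain family, start the flow $\dot\theta=-\nabla J(\theta)$ at $\epsilon\vartheta$. Let $\vartheta\in\mathbb F^{2n}$ have independent centered Gaussian real coordinates of any fixed positive variance. As $\epsilon\to0$:

- a) For real gains, the probability of convergence to a global minimizer tends to $2^{-n}$. The probability of convergence to a spurious local minimizer tends to $1-2^{-n}$.
- b) For complex gains, the probability of convergence to a global minimizer tends to one.

*Proof.* The initial pair is stabilizing with probability tending to one. Put $\hat\nu=\nu/\epsilon^2$. By (6) and (9), the flow is, after rescaling time, that of
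$$\Phi_\epsilon=\big\|(\hat\nu^\star\pi-\pi^\star\hat\nu)/p\big\|^2.\tag{17}$$
At $\epsilon=0$, we have $\pi^\star=a$ and $\hat\nu^\star=a\sum_jk_j^\star l_j^\star/(z-\alpha_j)$. These polynomials are coprime.

*Step 1: the initial phase.* The functions $\Phi_\epsilon(\epsilon k,\epsilon l)$ converge in $C^2$ on compact sets to
$$\Phi_0(k,l)=\Big\|\sum_j\frac{k_jl_j-k_j^\star l_j^\star}{z-\alpha_j}\Big\|^2.$$
Let $\Gamma\succ0$ be the Gram matrix of the functions $1/(z-\alpha_j)$, and let $g=\Gamma\,(k_jl_j-k_j^\star l_j^\star)_j$. The flow of $\Phi_0$ is
$$\dot k_j=-2g_j\bar l_j,\qquad \dot l_j=-2g_j\bar k_j.$$
It conserves $c_j=|k_j|^2-|l_j|^2$, which is almost surely nonzero. Its trajectories are therefore bounded and satisfy
$$\dot\Phi_0\le-4\lambda_{\min}(\Gamma)\min_j|c_j|\,\Phi_0 .$$
Hence $\Phi_0\to0$.

For real gains, the sign of each $k_j$ is eventually constant. The maps $(k_j,l_j)\mapsto(-k_j,-l_j)$ preserve both this flow and the initial law. The final sign vector is thus uniform on $\{\pm1\}^n$.

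Fix $\eta>0$. By continuous dependence on finite time intervals, for almost every $\vartheta$ and all sufficiently small $\epsilon$, the true flow reaches a point with $\|\theta\|=O(\epsilon)$ and $\Phi_\epsilon<\eta$. In the real case, we may choose this point so that $K$ has the final sign vector of the limiting flow.

*Step 2: a trapping region.* Fix a small $\delta>0$. For $\|\theta\|\le\delta$, the polynomials $p_K$ and $p_L$ have simple roots $\alpha_j-\kappa_j$ and $\alpha_j-\lambda_j$. The shifts $(\kappa,\lambda)$ are analytic coordinates, and $\kappa_j=K_jB_j+O(\|K\|^2)$. Set $\sigma_j=\kappa_j+\lambda_j$ and $\omega_j=\kappa_j\lambda_j/\epsilon^2$. Then
$$p=\prod_j\big((z-\alpha_j)^2+\sigma_j(z-\alpha_j)+\epsilon^2\omega_j\big),\qquad \hat\nu(\alpha_j)=\frac{p(\alpha_j)}{\epsilon^2b(\alpha_j)}.\tag{18}$$

Let $\mathcal T=\{\|\theta\|\le\delta,\ \Phi_\epsilon\le\eta\}$. By coprimeness, the numerator of (17) is an invertible affine function of $(\pi,\hat\nu)$, with an inverse that is uniformly Lipschitz for small $\epsilon$. Also $|p|\le4^n$ on the unit circle. Hence $(\pi,\hat\nu)=(\pi^\star,\hat\nu^\star)+O(\sqrt\eta)$ on $\mathcal T$.

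It follows that, uniformly on $\mathcal T$ as $\eta,\epsilon\to0$,
$$p-a^2\to0,\qquad \theta\to0,\qquad \omega_j\to\omega_j^0:=\big(k_j^\star B_jC_jl_j^\star\big)\big|_{\epsilon=0}>0.\tag{19}$$
For small $\eta$ and $\epsilon$, the compact set $\mathcal T$ therefore avoids $\|\theta\|=\delta$, is forward invariant, and contains only minimal pairs.

By Step 1 and Lemma 5, with probability tending to one the flow converges to a second-order stationary point in $\mathcal T$. For complex gains, Proposition 2 and Lemma 4 prove b).

*Step 3: real gains.* On $\mathcal T$, the shifts $\kappa_j$ and $\lambda_j$ have a common nonzero sign $\chi_j$. The pattern $\chi$ is constant along trajectories in $\mathcal T$, and it is asymptotically uniform by Step 1.

By (18), $\Phi_\epsilon=\Psi(\epsilon,\sigma,\omega)$ for a function $\Psi$ that is analytic near $(0,0,\omega^0)$. At $\epsilon=0$, we have $\pi=\prod_j(z-\alpha_j+\sigma_j)$, and $\hat\nu$ is an invertible linear function of $\omega$ for each small $\sigma$. The numerator of (17) thus vanishes at $(\sigma,\omega)=(0,\omega^0)$ with invertible differential. So $\Psi(0,\cdot)$ has a positive definite Hessian there.

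For a fixed pattern $\chi$, use the smooth coordinates $\omega_j$ and $t_j=\sqrt{|\kappa_j|}-\sqrt{|\lambda_j|}$. Since $\sigma_j=\chi_j(t_j^2+2\epsilon\sqrt{\omega_j})$, we have $\Phi_\epsilon=\Psi_\chi(t_1^2,\dots,t_n^2,\omega)$, where
$$\Psi_\chi(D,\omega)=\Psi\Big(\epsilon,\ \big(\chi_j(D_j+2\epsilon\sqrt{\omega_j})\big)_j,\ \omega\Big).$$
For small $\epsilon$, all $\Psi_\chi$ are convex on a fixed open ball $\mathcal U$ about $(0,\omega^0)$. By (19), we may choose $\eta$ so that $\mathcal T$ maps into $\mathcal U$.

A second-order stationary point satisfies
$$\partial_\omega\Psi_\chi=0,\qquad \partial_{D_j}\Psi_\chi\ge0,\qquad D_j\,\partial_{D_j}\Psi_\chi=0 .$$
By convexity, it minimizes $\Psi_\chi$ over $\mathcal U\cap\{D\ge0\}$. It is therefore a local minimizer of $J$, with the least cost among the points of $\mathcal T$ that have pattern $\chi$.

The standard pair lies in $\mathcal T$, with some pattern $\chi^\star$. Every global minimizer in $\mathcal T$ has $p=p^\star$, hence the same unordered pairs $\{\kappa_j,\lambda_j\}$ and the same pattern. The limit is thus global exactly when $\chi=\chi^\star$, which proves a). ∎

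## V. Example

A scalar plant shows that spurious minimizers can be arbitrarily poor.

**Proposition 3.** Let $A=\alpha\in(0,1)$, $B=C=Q=R=W=1$ and $V=0$. Problem 1 over $\mathbb R$ has a local minimizer with
$$\frac{J}{J^\star}>\frac1{43(1-\alpha)}.$$

*Proof.* The cost is $\sum_t(x_t^2+u_t^2)$ for the noise-free trajectory with $x_0=1$ and $\xi_0=0$. This trajectory satisfies
$$u_t=-KL\sum_{i+j=t-1}(\alpha-K)^i(\alpha-L)^j,\qquad x_t=\alpha^t+\sum_{s<t}\alpha^{t-1-s}u_s .$$
Put $h=1-\alpha$ and consider the square $(K,L)\in[-h,0]^2$. The cost is lower semicontinuous there, being a sum of nonnegative continuous terms.

On the axes it equals $J_0=1/(1-\alpha^2)$. On the rest of the boundary it is infinite, because $|u_t|\ge KL>0$ for $t\ge1$. Near the origin,
$$J=J_0-2KL\sum_t\binom t2\alpha^{2t-2}+O(\|\theta\|^3).$$
The minimum over the square is therefore attained in its interior.

On the square, $|u_s|\le h^2s$. Hence $x_t\ge1-ht-h^2t^2/2\ge3/8$ for $t\le1/(2h)$, which gives $J>9/(128h)$. On the other hand, $J^\star\le J(\alpha,\alpha)=1+\alpha^2+\alpha^4<3$. ∎

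Here $J_{\rm red}=J_0$. For $\alpha$ near one, the open set $\{J<J_0\}$ inside the square is forward invariant and stays above the optimal cost. So Corollary 1 is false for real gains.

**Remark 2.** Theorem 1 does not extend to arbitrary $Y$. In this example $J(K,L)=J(L,K)$ and $K^\star\ne L^\star$. The swapped pair $(L^\star,K^\star)$ is thus an isolated global minimizer over either field. Adding a small positive number to $Y_{11}$ adds a multiple of the state-feedback cost of $K$, so every global minimizer then has $K=K^\star$. A non-resonant spurious local minimizer remains near the swapped pair.

## VI. Conclusion

For LQG and for `OD-LQR` with zero initial estimate, a local minimizer over the gains can fail to be global only through a defective real pole shared by the controller and the observer. This mechanism can produce exponentially many spurious minimizers, arbitrarily large cost ratios, and an exponentially small probability of success for policy gradient. Complex gains remove all spurious local minimizers.

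The convergence results are narrower than the landscape theorem. They concern single-input single-output plants, either below the best reduced-order cost or in a low-gain limit. We do not claim convergence from arbitrary stabilizing gains.

## Appendix: Proof of Lemma 4

Write the controller as $\xi_{t+1}=A_c\xi_t+Ly_t$, $u_t=-K\xi_t$. Let $S$ be the value matrix and $\Sigma$ the steady-state covariance in the coordinates $(x,\xi)$.

First, $S_{\xi\xi}\succ0$. A noise-free trajectory from $(0,\xi_0)$ with zero cost has $u\equiv0$, and hence $y\equiv0$. Observability of the controller gives $\xi_0=0$.

Also, $\Sigma_{\xi\xi}\succ0$. If $\omega\xi_t\equiv0$ for a row vector $\omega$, then $\omega A_c\xi_t+\omega Ly_t\equiv0$. The part $Cw_{t-1}+v_t$ of $y_t$ has positive definite covariance and is uncorrelated with the remaining terms. Thus $\omega L=0$ and $\omega A_c\xi_t\equiv0$. Iterating and using controllability gives $\omega=0$.

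Put $(\mu^x_t,\mu^\xi_t)=S(x_t,\xi_t)$. Differentiating the Lyapunov equation shows that stationarity in $A_c$, $L$ and $K$ means
$$\mathbb E[\mu^\xi_{t+1}\xi_t^{\mathsf H}]=0,\qquad \mathbb E[\mu^\xi_{t+1}y_t^{\mathsf H}]=0,\qquad \mathbb E[(Ru_t+B^{\mathsf T}\mu^x_{t+1})\xi_t^{\mathsf H}]=0.\tag{20}$$
The first two conditions give $\mathbb E[\mu^\xi_{t+1}\xi_{t+1}^{\mathsf H}]=0$, that is, $S_{\xi x}\Sigma_{x\xi}=-S_{\xi\xi}\Sigma_{\xi\xi}$. Hence $\Sigma_{x\xi}$ is invertible.

The similarity $\xi\mapsto\Sigma_{x\xi}\Sigma_{\xi\xi}^{-1}\xi$ preserves cost and stationarity. We may therefore assume $\Sigma_{x\xi}=\Sigma_{\xi\xi}$ and $S_{\xi x}=-S_{\xi\xi}$. With $e=x-\xi$ and $P=S_{xx}-S_{\xi\xi}$, this gives
$$\mathbb E[e_t\xi_t^{\mathsf H}]=0,\qquad \mu^\xi=-S_{\xi\xi}e,\qquad \mu^x=Px+S_{\xi\xi}e .$$

By (20), the error
$$e_{t+1}=(A-BK-LC-A_c)\xi_t+A_Le_t+w_t-Lv_t$$
is uncorrelated with $\xi_t$ and with $y_t-C\xi_t=Ce_t+v_t$. The first fact gives $A_c=A-BK-LC$, so $A_K$ and $A_L$ are stable. For $\Omega=\mathbb E[ee^{\mathsf H}]$, the second gives
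$$L(V+C\Omega C^{\mathsf T})=A\Omega C^{\mathsf T},\qquad \Omega=W+LVL^{\mathsf H}+A_L\Omega A_L^{\mathsf H}.$$

The matrix $P$ is the value matrix on the invariant subspace $e=0$. Together with the last condition in (20), this gives
$$(R+B^{\mathsf T}PB)K=B^{\mathsf T}PA,\qquad P=Q+K^{\mathsf H}RK+A_K^{\mathsf H}PA_K.$$
Thus $P$ and $\Omega$ are stabilizing Hermitian solutions of the two Riccati equations. By uniqueness, $(K,L)=(K^\star,L^\star)$ in these coordinates, and the cost is $J^\star$. ∎
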